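# Sharp sampling limits for testing functional white noise under measurement feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** White noise tests for functional time series are applied to curves that are seen only at finitely many noisy points. For a series of length $n$ and dimension $p$ with Hölder exponent $\kappa\in(0,1]$, Chang, Jiang, Qiao and Yang (2026) recover the detection rate of fully observed curves from $N\gtrsim n^a$ points per curve, where $a>1+1/(2\kappa)$. Their conditions allow a curve to respond to earlier measurement errors. We show that, because of this feedback, no test can lower the exponent when $\log p=n^{o(1)}$. We then measure feedback by mutual information and determine the minimax separation rate, logarithmic factors included, for every sampling frequency and every feedback strength. The result holds for sub-Gaussian, geometrically mixing curves under a sequentially exogenous random design, with $\log p$ at most a small power of $n$. Finally, for unrestricted feedback and a uniform design, we find the exact asymptotic constant of the detection boundary when $N$ diverges more slowly than the critical frequency.

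***Keywords:*** Discretely observed functional time series; Feedback; Minimax testing; Observational equivalence; Phase transition

## 1 Introduction

A functional time series $\boldsymbol\varepsilon_t(\cdot)=\{\varepsilon_{t,1}(\cdot),\dots,\varepsilon_{t,p}(\cdot)\}^\top$ on $[0,1]$ is usually recorded through measurements
$$
Y_{t,j,k}=\varepsilon_{t,j}(u_{t,j,k})+\varsigma_{t,j,k},\qquad t\in[n],\ j\in[p],\ k\in[N],\tag{1}
$$
taken at random points $u_{t,j,k}$ with errors $\varsigma_{t,j,k}$. Chang, Jiang, Qiao and Yang (2026), henceforth CJQY, test whether such a series is white noise. They smooth each curve and take the supremum of the sample cross-autocovariances. Their test detects autocovariances of order $(n^{-1}\log p)^{1/2}$ provided that $N\gtrsim n^a$ with $a>1+1/(2\kappa)$. For Brownian paths this means more than $n^2$ points on every curve. Their Remark 4 notes that the rates behind this requirement may be suboptimal.

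Existing theory suggests that far fewer points should suffice. One line of work reconstructs the curves individually and needs very dense sampling (Zhang and Chen, 2007). A second pools measurements across curves and reaches parametric rates at much lower frequencies (Cai and Yuan, 2010; Zhang and Wang, 2016). It now covers time series (Rubín and Panaretos, 2020) and high dimensions (Guo et al., 2025). It also includes minimax covariance estimation in the supremum norm (Berger and Holzmann, 2024) and the Hilbert–Schmidt norm (Yan and Yao, 2026). These results take the measurement errors to be independent of all the curves.

In contrast, Condition D3(ii) of CJQY asks only that each curve be independent of *its own* design points and errors. Tomorrow's curve may therefore react to today's errors, as it does when decisions are based on noisy published figures (Orphanides, 2003). We call this *feedback*. For scalar series it is classical that identification in the presence of noise depends on such assumptions (Anderson and Deistler, 1984; Morley et al., 2003). We are not aware of a minimax theory of feedback for discretely observed curves.

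In this paper we provide one. Write $\beta=\kappa/(2\kappa+1)$. There are three main contributions.

First, we construct a series of independent curves and a serially correlated series that generate exactly the same distribution of data. The hidden autocovariance is of order $N^{-\beta}$, however large $n$ is. It follows that the exponent $1+1/(2\kappa)$ is optimal under the conditions of CJQY when $\log p=n^{o(1)}$. It also follows that no reconstruction method improves their bound on the autocovariance error by more than a logarithmic factor.

Second, we show how the problem changes as feedback weakens. Suppose the mutual information between the curves and the sampling variables is at most $n\tau$. Under Conditions A1–A3 below, and for $\log p$ at most a small power of $n$, the minimax separation rate is
$$
r_n=\Big\{\frac{\log(ep)}n\Big\}^{1/2}+\Big(\frac\eta N\Big)^{\beta}+(\log n)^{1-\beta}\Big\{\frac{\log(np)}{nN^2}\Big\}^{\beta},\qquad \eta=\min\Big\{1,\ \tau+\frac{\log(np)}n\Big\}.\tag{2}
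$$
Thus pooling $n$ curves multiplies the effective number of measurements by $1/\eta$. It gives no gain in rate once $\tau$ is of order one.

Third, for unrestricted feedback, a uniform design and $1\ll N\ll\{n/\log(ep)\}^{1+1/(2\kappa)}$, we find the detection boundary with its exact constant. Just below it, some alternatives are observationally equivalent to white noise. Just above it, a supremum test on pre-smoothed curves is uniformly consistent.

Section 2 presents the framework and the minimax rate. Section 3 gives the consequences for the method of CJQY and the exact boundary. Section 4 discusses open questions. All proofs are in the supplementary material.

*Notation.* Let $[q]=\{1,\dots,q\}$. We write $\|\cdot\|_q$ and $\|\cdot\|_{\psi_2}$ for the $L_q$ and sub-Gaussian norms, and $|\cdot|_2$ for the Euclidean norm. For a matrix of functions, $\|\cdot\|_{\infty,\max}$ is the largest supremum norm of its entries. We write $a\lesssim b$ if $a\le Cb$ with $C$ free of $(n,p,N,\tau)$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $\lambda=\log(np)$ and $\omega=\lambda/n$.

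## 2 A general framework for testing functional white noise under feedback

### 2.1 Methodology

Let $\{\boldsymbol\varepsilon_t\}$ be weakly stationary with mean zero, and let $\boldsymbol\Sigma^{(\ell)}(u,v)=\mathrm{Cov}\{\boldsymbol\varepsilon_t(u),\boldsymbol\varepsilon_{t+\ell}(v)\}$. The data are the pairs $(u_{t,j,k},Y_{t,j,k})$ in (1). Write $S_t=\{(u_{t,j,k},\varsigma_{t,j,k})\}_{j,k}$ for the sampling variables at time $t$, and $P$ for the joint law of curves and sampling variables. For a fixed integer $L\ge1$, put $\Theta(P)=\max_{\ell\in[L]}\|\boldsymbol\Sigma^{(\ell)}\|_{\infty,\max}$. We test
$$
H_0:\ \{\boldsymbol\varepsilon_t\}\text{ is white noise}\qquad\text{versus}\qquad H_1:\ \Theta(P)\ge x.
$$
For a class $\mathcal P$ of laws, let $\mathcal R(\mathcal P,x)$ be the infimum, over all tests based on the data, of the sum of the largest type I and type II error probabilities in $\mathcal P$.

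Let $Q$ be the law under which $(\boldsymbol\varepsilon_t)_{t\in[n]}$ and $(S_t)_{t\in[n]}$ are independent, with the same marginals as under $P$. We say that $P$ has *feedback strength at most* $\tau\in[0,\infty]$ if their mutual information satisfies $\mathrm{KL}(P\,\|\,Q)\le n\tau$.

Our test combines local averages at several resolutions. Let $I_a(u)$ be the dyadic interval of length $2^{-a}$ containing $u$, and let $\hat\mu$ be the empirical distribution of all design points. With $0/0=0$, define
$$
\hat x_{t,j,a}(u)=\frac{\sum_{k}Y_{t,j,k}\,1\{u_{t,j,k}\in I_a(u)\}}{N\hat\mu\{I_a(u)\}},\qquad 
\widehat M_{a,b}=\frac1{n-\ell}\sum_{t=1}^{n-\ell}\hat x_{t,j,a}(u)\,\hat x_{t+\ell,j',b}(v).
$$
With $r_n$ as in (2), take
$$
A=\lceil\kappa^{-1}\log_2(3/r_n)\rceil,\qquad m=\min\{2A,\ A+\lceil\kappa^{-1}\log_2(A+1)\rceil\},
$$
and set
$$
\widehat\Sigma^{(\ell)}_{jj'}(u,v)=\sum_{a=m-A}^{A}\widehat M_{a,m-a}-\sum_{a=m-A}^{A-1}\widehat M_{a,m-1-a}.\tag{3}
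$$
This is a truncated form of the sparse-grid combination of Smolyak (1963). It exploits the product smoothness of covariance functions, as do Cai and Yuan (2010). We reject $H_0$ when $\max_{\ell\in[L]}\|\widehat{\boldsymbol\Sigma}^{(\ell)}\|_{\infty,\max}$ exceeds a sufficiently large multiple of $r_n$.

### 2.2 Theoretical properties

Fix $\kappa\in(0,1]$ and $K\ge2$.

**Condition A1.** The series $\{\boldsymbol\varepsilon_t\}$ is weakly stationary with mean zero and continuous paths. Its $\alpha$-mixing coefficients satisfy $\alpha(k)\le Ke^{-k/K}$. For all $t,j,u,v$, we have $\|\varepsilon_{t,j}(u)\|_{\psi_2}\le K$ and $\|\varepsilon_{t,j}(u)-\varepsilon_{t,j}(v)\|_{\psi_2}\le K|u-v|^\kappa$.

**Condition A2.** The pairs $(u_{t,j,k},\varsigma_{t,j,k})$ are i.i.d. with independent coordinates. The law $\mu$ of $u_{t,j,k}$ has a density with values in $[K^{-1},K]$. The errors have mean zero and $\|\varsigma_{t,j,k}\|_{\psi_2}\le K$.

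**Condition A3.** For each $t\in[n]$, $S_t$ is independent of $(\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_t,S_1,\dots,S_{t-1})$.

Let $\mathcal P(\tau)$ be the class of laws that satisfy Conditions A1–A3 and have feedback strength at most $\tau$.

**Remark 1.** Condition A1 corresponds to Conditions C1 and C3 of CJQY. Conditions A2 and A3 imply their Conditions D1 and D3. Condition A3 is sequential exogeneity: each measurement is fresh, but it may influence later curves. The class $\mathcal P(0)$ is the usual model with fully independent sampling, while $\mathcal P(\infty)$ leaves feedback unrestricted. The design density is unknown and need not be smooth.

**Theorem 1.** *There is a constant $c>0$, depending only on $(\kappa,K)$, with the following property. For all $n,p,N$ and $\tau\in(0,\infty]$, there exist $P_0\in\mathcal P(\tau)$ and $P_1\in\mathcal P(0)$, both with uniform design and Gaussian errors, such that*

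*(i) the curves $\boldsymbol\varepsilon_t$ are i.i.d. under $P_0$;*

*(ii) $\Theta(P_1)\ge c\{\min(\tau,1)/N\}^\beta$;*

*(iii) the data have the same distribution under $P_0$ and $P_1$.*

Theorem 1 is a failure of identification, so a longer series does not help. If today's measurements predict tomorrow's curve, the predictive part may lie in the signal or in the error. The data cannot decide between these explanations at scales where a single curve cannot be separated from its noise. The next theorem shows that this is the only cost of feedback.

**Theorem 2.** *There is $\iota>0$, depending only on $\kappa$, with the following property. For each $\gamma\in(0,1)$ there are constants $c,C,n_0>0$, depending only on $(\kappa,K,L,\gamma)$, such that for $n\ge n_0$, $\log(np)\le n^\iota$, $N\ge1$ and $\tau\in[0,\infty]$:*

*(i) the estimator (3) satisfies*
$$
\sup_{P\in\mathcal P(\tau)}P\Big\{\max_{\ell\in[L]}\|\widehat{\boldsymbol\Sigma}^{(\ell)}-\boldsymbol\Sigma^{(\ell)}\|_{\infty,\max}>Cr_n\Big\}\le\gamma,
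$$
*and hence $\mathcal R\{\mathcal P(\tau),3Cr_n\}\le2\gamma$;*

*(ii) $\mathcal R\{\mathcal P(\tau),cr_n\}\ge1-\gamma$.*

**Remark 2.** By Theorem 2, the rate $\{\log(ep)/n\}^{1/2}$ is attainable if and only if
$$
N\gtrsim\eta\,\{n/\log(ep)\}^{1+1/(2\kappa)}.
$$
Suppose that $p\ge n^\upsilon$ for some $\upsilon>0$, as in CJQY. The critical frequency is then as follows.

| Feedback strength | Critical order of $N$ |
|---|---|
| $\tau\lesssim n^{-1}\log p$ | $(n/\log p)^{1/(2\kappa)}$ |
| $n^{-1}\log p\lesssim\tau\lesssim1$ | $\tau\,(n/\log p)^{1+1/(2\kappa)}$ |
| $\tau\gtrsim1$ | $(n/\log p)^{1+1/(2\kappa)}$ |

The first row has the form familiar from the pooling literature. Excluding feedback saves a factor of order exactly $n/\log p$. The last term of (2) matters only when $N\lesssim(\log n)^{1+1/\kappa}$, and feedback does not change it.

## 3 Applications

### 3.1 Limits of the error-contamination framework

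CJQY work with reconstructed curves $\hat{\boldsymbol\varepsilon}_t$. Let $\Delta$ be the largest $\|\cdot\|_{\infty,\max}$ distance, over lags $\ell\in[L]$, between the sample autocovariances of $\{\hat{\boldsymbol\varepsilon}_t\}$ and those of $\{\boldsymbol\varepsilon_t\}$. Their Condition C5 implies $\Delta=O_{\rm p}\{n^{-\gamma_1}(\log p)^{\gamma_2}\}$ for some $\gamma_1>1/2$. Their Proposition 1 gives $\Delta=O_{\rm p}\{N^{-\beta}\log(N\vee p)\}$ for local linear smoothing with bandwidth of order $N^{-1/(2\kappa+1)}$.

**Proposition 1.** *Let $P_0$ and $P_1$ be the laws constructed for Theorem 1 with $\tau=\infty$. For large $n$, both satisfy Conditions C1–C3, D1 and D3 of CJQY. Moreover, there is $c>0$ such that every reconstruction computed from the data satisfies*
$$
\max_{i\in\{0,1\}}P_i(\Delta\ge cN^{-\beta})\ge\tfrac12-o(1)
$$
*as $n\to\infty$, uniformly in $p$, $N$ and the reconstruction.*

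**Remark 3.** The reconstruction may use all $npN$ measurements for every curve. If $\log p=n^{o(1)}$ and $N\lesssim n^{1+1/(2\kappa)}$, no reconstruction satisfies Condition C5 under both laws. If in addition $N\asymp n^a$ with $a<1+1/(2\kappa)$, Theorem 1 shows that no test has both the size and the power guarantees of CJQY.

### 3.2 Exact detection boundary under unrestricted feedback

Fix $V,H,\sigma>0$ and $K\ge2\max(1,V,H,\sigma)$. Let $\mathcal P^*$ consist of the laws in $\mathcal P(\infty)$ with uniform design that satisfy
$$
E\varepsilon_{t,j}(u)^2\le V^2,\qquad E\{\varepsilon_{t,j}(u)-\varepsilon_{t,j}(v)\}^2\le H^2|u-v|^{2\kappa},\qquad E\varsigma_{t,j,k}^2\le\sigma^2.
$$
Define
$$
h=\Big\{\frac{(\kappa+1)(2\kappa+1)(4\kappa+1)\sigma^2}{2\kappa^2H^2N}\Big\}^{1/(2\kappa+1)},\qquad r^*=\frac{\sqrt{4\kappa+1}}{2\kappa+1}\,VHh^\kappa.\tag{4}
$$

For $h\le1/2$, let $\mathcal K_u$ be the probability density proportional to $h^\kappa-|x-u|^\kappa$, on $[u,u+h]$ if $u\le1/2$ and on $[u-h,u]$ otherwise. This is the one-sided form of the optimal recovery kernel (Korostelev, 1993; Donoho, 1994). With $A'=\lceil\log_2(h^{-1}\log N)\rceil$, put
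$$
x_{t,j}(u)=\frac{\sum_k\mathcal K_u(u_{t,j,k})Y_{t,j,k}}{\max\{\sum_k\mathcal K_u(u_{t,j,k}),\,N/2\}},\qquad 
y_{t,j}(v)=\frac{2^{A'}}N\sum_kY_{t,j,k}1\{u_{t,j,k}\in I_{A'}(v)\}.
$$
The test statistic is
$$
T^*=\max_{\ell\in[L]}\ \max_{j,j'\in[p]}\ \max_{u\in\{0,1/N,\dots,1\}}\ \sup_{v\in[0,1]}\Big|\frac1{n-\ell}\sum_{t=1}^{n-\ell}x_{t,j}(u)\,y_{t+\ell,j'}(v)\Big|.
$$
The later curve is undersmoothed, because its errors cannot affect the earlier curve and therefore average out over time.

**Theorem 3.** *Fix $\delta\in(0,1)$.*

*(i) For all sufficiently large $N$, and all $n$ and $p$, there exist $P_0,P_1\in\mathcal P^*$ with the same distribution of data, such that the curves are i.i.d. Gaussian under $P_0$ and $\Theta(P_1)\ge(1-\delta)r^*$. Hence $\mathcal R\{\mathcal P^*,(1-\delta)r^*\}=1$.*

*(ii) Suppose that $N\to\infty$, $N=o[\{n/\log(ep)\}^{1+1/(2\kappa)}]$ and $\log(np)\le n^\iota$ for a sufficiently small $\iota=\iota(\kappa)>0$. Reject $H_0$ when*
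$$
T^*>\Big(\frac{2\kappa}{4\kappa+1}+\frac\delta2\Big)r^*.
$$
*Then, uniformly over $\mathcal P^*$, the size tends to zero and the power against $\Theta(P)\ge(1+\delta)r^*$ tends to one.*

**Remark 4.** For $\kappa=1/2$, the boundary is $r^*=(\sqrt3/2)\,18^{1/4}\,V(H\sigma)^{1/2}N^{-1/4}$. It involves neither $n$ nor $p$. Up to the slack $\delta$, the critical value is a bound on the bias that feedback can create under $H_0$. Sampling variability is negligible in this regime.

## 4 Discussion

The sampling exponent of CJQY cannot be lowered under their conditions when $\log p=n^{o(1)}$. An improvement requires an assumption that limits the effect of measurement errors on later curves, and Theorem 2 quantifies the gain from such an assumption.

Several questions remain. First, our tests use the constants that define the class, and they do not have exact asymptotic size. A bootstrap calibration for $\tau=0$ at low sampling frequencies would be useful. Second, the exact constant is unknown for intermediate $\tau$ and at the critical frequency. Third, we have treated only the supremum norm and $\kappa\le1$. Hilbert–Schmidt alternatives and smoother curves need separate analysis.

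---

# Supplementary material

We write $\langle X_t\rangle$ for the average over $t\in[n-\ell]$. An event holds *with high probability* (w.h.p.) if its probability tends to one uniformly over the class considered. A family is *polynomial* if it has at most $(np)^C$ members. In asymptotic statements we assume $\lambda\le n^\iota$, and we decrease $\iota$ finitely many times, depending only on $\kappa$.

## A Preliminaries

We use two known inequalities.

The first is Lemma L1 of Chang, Chen and Wu (2024), in the form given in the supplement of CJQY. Let $X_t$ be centered and geometrically $\alpha$-mixing, with $\|X_t\|_q\le Bq^c$ for all $q\ge2$ and a fixed $c\ge1$. Then
$$
P\Big(\Big|\sum_{t\le n}X_t\Big|>Bx\Big)\lesssim e^{-x^2/(Cn)}+e^{-x^{1/(2+c)}/C}.
$$
Consequently,
$$
P\{|\langle X_t\rangle|>CB(z/n)^{1/2}\}\lesssim e^{-z},\qquad 1\le z\le n^{1/(4+2c)}.\tag{S.1}
$$

The second is Theorem 4.1 of Pinelis (1994). For martingale differences $D_t$ with predictable variation $\mathcal V$, and for $q\ge2$,
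$$
\Big\|\sum_tD_t\Big\|_q\lesssim\sqrt q\,\|\mathcal V^{1/2}\|_q+q\,\big\|\max_t|D_t|\big\|_q.\tag{S.2}
$$

**Lemma A1.**

*(i) Consider a polynomial family of martingale difference sequences with $\|D_t\|_q\le Bq^c$ for all $q\ge2$, and let $\bar v>0$. W.h.p., every member satisfies $|\langle D_t\rangle|\lesssim\omega^{1/2}\lambda^cB$, and every member with $\mathcal V\le n\bar v$ satisfies $|\langle D_t\rangle|\lesssim(\omega\bar v)^{1/2}+\omega\lambda^cB$.*

*(ii) If $X_t\in[0,B]$ is adapted to $\{\mathcal G_t\}$, then $\sum X_t\le2\sum E(X_t\mid\mathcal G_{t-1})+Bz$ with probability at least $1-e^{-z}$.*

*(iii) Let $P\in\mathcal P(\tau)$ and $\eta<1$. If $Q(\mathcal E)\le e^{-C_1n\eta}$, then $P(\mathcal E)\le1/C_1$.*

*Proof.* For (i), apply (S.2) with $q=C\lambda$, the bound $\|\max_t|D_t|\|_q\le n^{1/q}Bq^c$, and Markov's inequality. The first claim uses $\|\mathcal V^{1/2}\|_q\le n^{1/2}Bq^c$. For the second, stop the martingale before its predictable variation exceeds $n\bar v$.

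For (ii), $e^x\le1+2x$ on $[0,1]$, so $\exp[B^{-1}\sum\{X_t-2E(X_t\mid\mathcal G_{t-1})\}]$ is a supermartingale.

For (iii), the data processing inequality gives $P(\mathcal E)\log\{1/Q(\mathcal E)\}\le n\tau+\log2\le n\eta$. This device is standard in learning theory; see Bassily et al. (2018). $\square$

Let $E_af(u)$ be the $\mu$-average of $f$ over $I_a(u)$. Put $E_{-1}=0$ and $\nabla_a=E_a-E_{a-1}$. Condition A1 gives
$$
\|\nabla_a\varepsilon_{t,j}(u)\|_{\psi_2}\lesssim2^{-\kappa a}.\tag{S.3}
$$
Let $R_{t,j}=1+\sup_u|\varepsilon_{t,j}(u)|$. By Dudley's inequality (Vershynin, 2018, Theorem 8.1.6), the oscillation of $\varepsilon_{t,j}$ over an interval of length $x$ has $\psi_2$ norm $\lesssim x^\kappa$. In particular, $\|R_{t,j}\|_{\psi_2}\lesssim1$.

**Lemma A2.** *Assume Conditions A1 and A2, and let $\bar A=\lceil\kappa^{-1}\log_2n\rceil$.*

*(i) W.h.p., $\max_{t,j}R_{t,j}^2\lesssim\lambda$ and $\max_jn^{-1}\sum_{t\le n}R_{t,j}^{8+2/\kappa}\lesssim1$.*

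*(ii) Uniformly over the class, both*
$$
\sum_{a,b\le\bar A}\sup\big|\langle(1-E)\nabla_a\varepsilon_{t,j}(u)\nabla_b\varepsilon_{t+\ell,j'}(v)\rangle\big|\quad\text{and}\quad\sup\big|\langle(1-E)\varepsilon_{t,j}(u)\varepsilon_{t+\ell,j'}(v)\rangle\big|
$$
*are $O_{\rm p}[\{\log(ep)/n\}^{1/2}]$. The suprema are over $(\ell,j,j',u,v)$.*

*Proof.* Part (i) follows from a union bound and (S.1).

In (ii), the $(a,b)$ term is a maximum of at most $Lp^22^{a+b}$ averages. By (S.3), we may apply (S.1) with $B\asymp2^{-\kappa(a+b)}$ and $z=z_0+2\log p+2(a+b)$. The failure probabilities sum to $O(e^{-z_0})$, and the bounds sum to $O[\{(z_0+\log p)/n\}^{1/2}]$. This proves the first claim.

W.h.p., $\max_{t,j}\sup_u|\varepsilon_{t,j}(u)-E_{\bar A}\varepsilon_{t,j}(u)|\lesssim\lambda^{1/2}/n$. Hence the second quantity exceeds the first by at most $O(\lambda/n)$. $\square$

## B Proofs of Theorem 1 and Proposition 1

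Here and in Section C.2, we use standard normal errors and curves whose $\psi_2$ bounds depend only on $\kappa$. Multiplying curves and errors by one small constant then gives the bounds in Conditions A1 and A2. All the series we construct are stationary and 1-dependent, so the mixing bound holds.

### B.1 Proof of Theorem 1

Let $\tau'=\min(\tau,1)$, $h_0=(\tau'/N)^{1/(2\kappa+1)}$ and $g(u)=(h_0^\kappa-u^\kappa)_+$. Then $g$ is $\kappa$-Hölder, $g(1)=0$ and $N\int g^2\le\tau'$. For $t\in\mathbb Z$, set
$$
\varepsilon_{t,1}(u)=z_{t,1}+\zeta_t+\xi_tg(u),\qquad\varepsilon_{t,j}(u)=z_{t,j}\quad(j\ge2).
$$
Under a reference law $Q_0$, the $z_{t,j}$ are standard normal, the $\zeta_t$ and $\xi_t$ are symmetric signs, and the design is uniform. All these variables and the errors are independent.

Define
$$
O_t=\{(u_{t,1,k},\ \xi_tg(u_{t,1,k})+\varsigma_{t,1,k})\}_{k\in[N]},\qquad\bar\xi_t=E(\xi_t\mid O_t),\qquad\theta=E\bar\xi_t^{\,2}.
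$$
Since $\xi_t$ is a sign, $E\bar\xi_t=0$ and $E\bar\xi_t\xi_t=\theta$, we have $E(\bar\xi_t\mid\xi_t)=\theta\xi_t$. Let $f_\pm$ be the densities of $O_t$ given $\xi_t=\pm1$. The Cauchy–Schwarz and Jensen inequalities give
$$
1-\theta=\int\frac{2f_+f_-}{f_++f_-}\ge\Big(\int\sqrt{f_+f_-}\Big)^2=\Big[E\exp\Big\{-\frac12\sum_kg(u_{t,1,k})^2\Big\}\Big]^2\ge e^{-\tau'}.
$$
Hence $\theta\le\tau'$ and $\rho:=(1-\theta)/2\ge1/(2e)$.

We obtain $P_i$ from $Q_0$ by changing only the law of the $\zeta_t$. Given all other variables, let the $\zeta_{t+1}$ be independent signs with means
$$
k_t^{(0)}=\tfrac12(\bar\xi_t-\theta\xi_t)\ \text{ under }P_0,\qquad k_t^{(1)}=\rho\,\xi_t\ \text{ under }P_1.
$$
Both means lie in $[-1,1]$ and depend only on $(\xi_t,S_t)$. Thus Conditions A2 and A3 hold, and the blocks $(\xi_t,S_t,\zeta_{t+1})$ are i.i.d. On times $1,\dots,n$,
$$
\frac{dP_i}{dQ_0}=\prod_{t=1}^{n-1}\{1+\zeta_{t+1}k_t^{(i)}\}.\tag{S.4}
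$$

Under $P_0$, we have $E\{k_t^{(0)}\mid\xi_t\}=0$. So $(z,\zeta,\xi)$ has the same law as under $Q_0$, which proves (i). The mutual information is at most
$$
\mathrm{KL}(P_0\,\|\,Q_0)\le nE_{P_0}\{\zeta_{t+1}k_t^{(0)}\}=nE\{k_t^{(0)}\}^2=\tfrac14n\theta(1-\theta)\le n\tau.
$$

Under $P_1$, the curves are independent of the sampling variables and $\Sigma^{(1)}_{11}(0,1)=\rho h_0^\kappa$. This proves (ii).

Finally, let $\mathcal O$ be generated by the $z_{t,j}$, $\zeta_t$, $O_t$ and the sampling variables of the components $j\ge2$, for $t\in[n]$. The data are $\mathcal O$-measurable. Under $Q_0$ and given $\mathcal O$, the $\xi_t$ are independent with means $\bar\xi_t$. The conditional expectation of (S.4) given $\mathcal O$ is therefore $\prod_t(1+\rho\,\zeta_{t+1}\bar\xi_t)$ for both $i=0$ and $i=1$. Hence $P_0=P_1$ on $\mathcal O$, which proves (iii). $\square$

### B.2 Proof of Proposition 1

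By Remark 1, only Condition C2 needs checking. It requires the sample autocovariances of the curves, multiplied by $n^{1/2}$, to have variances bounded away from zero.

Given $(\zeta,\xi)$, such a statistic is a quadratic polynomial in the Gaussian variables $z$. Its quadratic part is $n^{1/2}(n-\ell)^{-1}z_{\cdot,j}^\top\Pi J_\ell\Pi z_{\cdot,j'}$, where $\Pi$ is the centering matrix and $J_\ell$ is the lag-$\ell$ shift matrix. This part is uncorrelated with the linear part. Since $\|\Pi J_\ell\Pi-J_\ell\|_{\rm F}\le3$, its variance tends to one. Condition C2 follows.

Now consider the $(1,1)$ entry at lag one and $(u,v)=(0,1)$. For the true curves, the sample autocovariance is an $\mathcal O$-measurable variable plus $h_0^\kappa G_n$. Here $G_n$ is the sample cross-covariance of $\xi_t$ and $z_{t+1,1}+\zeta_{t+1}$. For the reconstructed curves, the sample autocovariance is $\mathcal O$-measurable. Hence $\Delta\ge h_0^\kappa|X-G_n|$ for some $\mathcal O$-measurable $X$.

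By Chebyshev's inequality, $G_n=i\rho+o_{\rm p}(1)$ under $P_i$, uniformly in $(p,N)$. The law of $X$ is the same under both models, so one of the events $\{X\ge\rho/2\}$ and $\{X<\rho/2\}$ has probability at least $1/2$ under both. Use $P_0$ in the first case and $P_1$ in the second. Then $\Delta\ge\rho h_0^\kappa/3$ with probability at least $1/2-o(1)$. $\square$

## C Proof of Theorem 2

### C.1 Proof of Theorem 2(i)

Write $r=r_n$, $w_a=2^a/N$, $w=w_A$ and $\bar w=w+(A+1)2^m/N^2$. For large $n$ we have $1\le A\le\bar A$, $2^A\asymp r^{-1/\kappa}$ and $2^m\lesssim2^A(A+1)^{1/\kappa}$. Since $2+1/\kappa=1/\beta$, the definition (2) gives
$$
\eta w\lesssim r^2,\qquad\omega\bar w\lesssim r^2,\qquad\bar w\lesssim\lambda^{1+1/\kappa}w,\qquad\eta w\lesssim\eta^{2\beta},\qquad\omega w\lesssim\omega^{2\beta}.\tag{S.5}
$$

Fix $(\ell,j,j',u,v)$. Unprimed quantities refer to $(j,u)$ and primed ones to $(j',v)$. Define $x_{t,a}$, $x'_{t,b}$ and $M_{a,b}$ as in Section 2.1, with $\mu$ in place of $\hat\mu$. Put
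$$
e_{t,a}=x_{t,a}-E_a\varepsilon_t,\qquad\varphi_a=1_{I_a(u)}/\mu\{I_a(u)\}.
$$
Quantities with index $-1$ are zero.

Let $\mathcal A=\{(a,b):0\le a,b\le A,\ a+b\le m\}$. Let $\mathcal B$ be either $\mathcal A$ or a rectangle $\{0,\dots,a_0\}\times\{0,\dots,b_0\}\subset\mathcal A$, and define
$$
M_{\mathcal B}=\sum_{(a,b)\in\mathcal B}\langle(x_{t,a}-x_{t,a-1})(x'_{t+\ell,b}-x'_{t+\ell,b-1})\rangle.
$$
By telescoping, $M_{\mathcal A}$ is (3) with $M$ in place of $\widehat M$, and a rectangle gives $M_{a_0,b_0}$. Let $a(b)$ and $b(a)$ be the largest indices in the corresponding sections of $\mathcal B$. Then
$$
M_{\mathcal B}=\sum_{(a,b)\in\mathcal B}\langle\nabla_a\varepsilon_t\,\nabla_b\varepsilon'_{t+\ell}\rangle+\langle F_t\rangle+\langle D_t\rangle,\tag{S.6}
$$
where
$$
F_t=\sum_a(e_{t,a}-e_{t,a-1})\,E_{b(a)}\varepsilon'_{t+\ell},\qquad D_t=\sum_bx_{t,a(b)}\,(e'_{t+\ell,b}-e'_{t+\ell,b-1}).
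$$
These quantities depend on $(u,v)$ only through $I_A(u)$ and $I_A(v)$. They therefore form polynomial families, and all bounds below hold simultaneously over these families.

*Step 1: errors of a single curve.* Let $\mathcal G_t$ be generated by the curves up to time $\min(t+1,n)$ and by $S_1,\dots,S_t$. By Condition A3, $S_t$ is independent of $\mathcal G_{t-1}$. Hence
$$
E(e_{t,a}\mid\mathcal G_{t-1})=0,\qquad E(e_{t,a}^2\mid\mathcal G_{t-1})\lesssim R_t^2w_a.
$$
Given $\mathcal G_{t-1}$, $e_{t,a}$ is a sum of $N$ independent centered terms. Their $q$th absolute moments sum to at most $(CR_t\sqrt q)^qw_a^{q-1}$. Applying (S.2) conditionally, and then using $\|R_t\|_q\lesssim\sqrt q$, gives
$$
\|e_{t,a}\|_q\lesssim q^2(w_a^{1/2}+w_a).\tag{S.7}
$$
Thus w.h.p. $e_{t,a}^2\le B_a:=C\lambda^4w_a(1+w_a)$ for all $t$ and $a\le A$. Apply Lemma A1(ii) to $\min(e_{t,a}^2,B_a)$ with $z=C\lambda$. By Lemma A2(i) and (S.5), w.h.p.
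$$
\langle e_{t,a}^2\rangle\lesssim w_a\{1+\lambda^4\omega(1+w)\}\lesssim w_a.\tag{S.8}
$$

*Step 2: the feedback term.* We have $|F_t|\le2R'_{t+\ell}\sum_{a\le A}|e_{t,a}|$. If $\eta=1$, the Cauchy–Schwarz inequality and (S.8) give $|\langle F_t\rangle|\lesssim w^{1/2}\lesssim r$ w.h.p.

Suppose now that $\eta<1$, and put $Z_t=R_tR'_{t+\ell}$. The same argument gives, w.h.p.,
$$
|\langle F_t1\{Z_t>1/r\}\rangle|\lesssim w^{1/2}\big(r^{2+1/\kappa}\langle Z_t^{4+1/\kappa}\rangle\big)^{1/2}\lesssim r,
$$
because $w\lesssim r^{-1/\kappa}$.

For the remaining times, work under $Q$. Condition on curves that satisfy the bounds of Lemma A2(i). Then $F_t$ is the centered version of $N^{-1}\sum_kY_{t,j,k}G_t(u_{t,j,k})$, where
$$
G_t=\sum_a(E_{b(a)}\varepsilon'_{t+\ell})(\varphi_a-\varphi_{a-1}),\qquad\|G_t\|_{L_2(\mu)}\lesssim R'_{t+\ell}2^{A/2},\qquad\sup|G_t|\lesssim R'_{t+\ell}2^A.
$$
The summands are independent over $(t,k)$. For integers $q\ge2$, their $q$th absolute moments, summed over $k$ and over the times with $Z_t\le1/r$, are at most $q!\,C^qnw(w/r)^{q-2}$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives
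$$
|\langle F_t1\{Z_t\le1/r\}\rangle|\lesssim(wz/n)^{1/2}+wz/(nr)
$$
with conditional probability at least $1-2e^{-z}$.

Take $z=2C_1n\eta\ge2C_1\lambda$ with $C_1$ large. By (S.5), the bound is $O(C_1r)$. Consider the event that the curves satisfy Lemma A2(i) but this bound fails somewhere in the family. Its $Q$-probability is at most $e^{-C_1n\eta}$, so its $P$-probability is at most $1/C_1$ by Lemma A1(iii). Hence $|\langle F_t\rangle|\lesssim C_1r$ with $P$-probability at least $1-1/C_1-o(1)$.

*Step 3: the martingale term.* By Condition A3, $D_t$ is a martingale difference sequence for $\{\mathcal G_{t+\ell}\}$. Since $\int\varphi'_b\varphi'_{\tilde b}\,d\mu=1/\mu\{I_{\min(b,\tilde b)}(v)\}$, the increments $\varphi'_b-\varphi'_{b-1}$ are orthogonal in $L_2(\mu)$, with squared norms $\lesssim2^b$. The predictable variation therefore satisfies
$$
\mathcal V/n\lesssim\sum_bw_b\big\{\langle Z_t^2\rangle+\langle R'^{\,2}_{t+\ell}\,e_{t,a(b)}^2\rangle\big\}.
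$$
Note also that $\sum_bw_b(1+w_{a(b)})\lesssim\bar w$. We show that $\omega\mathcal V/n\lesssim r^2$, distinguishing two cases.

If $\eta>n^{-1/2}$, use $R'^{\,2}_{t+\ell}\lesssim\lambda$ and (S.8). W.h.p.,
$$
\omega\mathcal V/n\lesssim\omega\lambda\bar w\lesssim n^{-1}\lambda^{3+1/\kappa}w\le\eta w\lesssim r^2.
$$

If $\eta\le n^{-1/2}$, work under $Q$ and condition on the curves as in Step 2. Apply Lemma A1(ii) to $R'^{\,2}_{t+\ell}\min(e_{t,a}^2,B_a)\le C\lambda B_a$ with $z=2C_1n\eta$, and transfer the result to $P$ by Lemma A1(iii). With $P$-probability at least $1-1/C_1-o(1)$,
$$
\langle R'^{\,2}_{t+\ell}\,e_{t,a}^2\rangle\lesssim w_a\{1+C_1\lambda^5\eta(1+w)\}\lesssim w_a.
$$
On this event, $\omega\mathcal V/n\lesssim\omega\bar w\lesssim r^2$.

Next, (S.7) and Hölder's inequality give
$$
\|D_t\|_q\lesssim q^4\sum_b(1+w_{a(b)})(1+w_b)\lesssim q^4\lambda(1+\bar w).
$$
Lemma A1(i) now yields $|\langle D_t\rangle|\lesssim r+\lambda^5\omega+\lambda^5\omega\bar w$ with probability at least $1-1/C_1-o(1)$. Here $\lambda^5\omega\le n^{-1/2}\le r$. By (S.5), we also have $\lambda^5\omega\bar w\lesssim r\lambda^5(\omega\bar w)^{1/2}\lesssim r$.

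*Step 4: conclusion.* Choose $C_1\ge8/\gamma$. Combine (S.6), Lemma A2(ii) and Steps 2 and 3. With probability at least $1-\gamma/2-o(1)$, for every $\mathcal B$,
$$
\Big|M_{\mathcal B}-\sum_{(a,b)\in\mathcal B}E(\nabla_a\varepsilon_t\nabla_b\varepsilon'_{t+\ell})\Big|\lesssim r.
$$
By (S.3), these expectations are $O\{2^{-\kappa(a+b)}\}$. Their sum over all $a,b\ge0$ is $\Sigma^{(\ell)}_{jj'}(u,v)$. The terms outside $\mathcal A$ contribute $O\{2^{-\kappa A}+(A+1)2^{-\kappa m}\}$, and the second part is absent if $m=2A$. In either case this is $O(r)$. Thus $|M_{\mathcal A}-\Sigma^{(\ell)}_{jj'}(u,v)|\lesssim r$, and $|M_{a,b}|\lesssim1$ for $(a,b)\in\mathcal A$.

It remains to replace $\mu$ by $\hat\mu$. Since $\omega w\to0$, Bernstein's inequality gives, w.h.p., $|\hat\mu(I)/\mu(I)-1|\lesssim(\omega w_a)^{1/2}$ for every dyadic interval $I$ of level $a\le A$. Each level occurs at most twice in each coordinate of (3). Therefore
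$$
|\widehat\Sigma^{(\ell)}_{jj'}(u,v)-M_{\mathcal A}|\lesssim\sum_{a\le A}(\omega w_a)^{1/2}\lesssim r.\qquad\square
$$

### C.2 Proof of Theorem 2(ii)

The rate $r_n$ is at most four times the largest of
$$
\{\min(\tau,1)/N\}^\beta,\qquad\{\log(ep)/n\}^{1/2},\qquad(\omega/N)^\beta,\qquad(\log n)^{1-\beta}(\omega/N^2)^\beta.
$$
Theorem 1 handles the first quantity. We handle the other three within $\mathcal P(0)$, by the second moment method (Ingster and Suslina, 2003).

*Construction.* Let $g_a(x)=2^{-\kappa a}\min\{1,2(1-2^a|x|)_+\}$. Take distinct integers $a_1,\dots,a_d\ge2$ and distinct integers $b_1,\dots,b_d\ge2$. Put
$$
\mathbf g=(g_{a_1},\dots,g_{a_d})^\top,\qquad\mathbf f=(g_{b_1},\dots,g_{b_d})^\top.
$$
The derivatives of the $g_a$ have disjoint supports, so $|\mathbf g'(x)|_2\le2|x|^{\kappa-1}$ almost everywhere. Hence $|\mathbf g(x)-\mathbf g(y)|_2\le(4/\kappa)|x-y|^\kappa$, and likewise for $\mathbf f$.

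Choose $J=2^{\min_sa_s-2}$ points $x_i$ such that the translates $\mathbf g(\cdot-x_i)$ have non-overlapping supports in $[0,1/2]$. With uniform design, set
$$
\varepsilon_{t,j}(u)=\sum_{i\in[J]}\boldsymbol\xi_{t,j,i}^\top\,\mathbf g(u-x_i)+\boldsymbol\zeta_{t,j}^\top\,\mathbf f(u-3/4).
$$
Under the null, all coefficient vectors are independent $\mathcal N(\mathbf0,\mathbf I_d)$. Under alternative $(j,i)$ they are jointly Gaussian, and the only change is $\mathrm{Cov}(\boldsymbol\xi_{t,j,i},\boldsymbol\zeta_{t+1,j})=\rho\mathbf I_d$ for all $t$, where $0<\rho\le1/2$. With $\Gamma(x,y)=\mathbf g(x)^\top\mathbf f(y)$, every alternative has $\Theta\ge\rho\,\Gamma(0,0)$.

*Second moment.* Let $\Lambda_{j,i}$ be the likelihood ratio of the data. Under the null, condition on the design and on the measurements in $[1/2,1]$. The $\Lambda_{j,i}$ are then independent with mean one. The uniform mixture of the alternatives therefore has $\chi^2$ divergence $(E\Lambda_{1,1}^2-1)/(pJ)$ from the null.

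Let $\mathbf G_t$ have rows $\mathbf g(u_{t,1,k}-x_1)^\top$, and let $\mathbf F_t$ have rows $\mathbf f(u_{t+1,1,k}-3/4)^\top$. Given the design, the canonical correlations between the corresponding measurements at times $t$ and $t+1$ are the singular values of $\rho\mathbf C_t$, where
$$
\mathbf C_t=(\mathbf I+\mathbf G_t\mathbf G_t^\top)^{-1/2}\,\mathbf G_t\mathbf F_t^\top\,(\mathbf I+\mathbf F_t\mathbf F_t^\top)^{-1/2}.
$$
This matrix has operator norm at most one, and
$$
X_t:=\|\mathbf C_t\|_{\rm F}^2\le\min\{d,\ \|\mathbf G_t\|_{\rm F}^2,\ \|\mathbf G_t\mathbf F_t^\top\|_{\rm F}^2\}.
$$
A canonical correlation $x\le1/2$ contributes the factor $(1-x^2)^{-1}\le e^{2x^2}$ to the conditional second moment.

In each case below, $X_t\le1$. The $X_t$ with $t$ of a given parity are independent. The Cauchy–Schwarz inequality therefore gives
$$
E\Lambda_{1,1}^2\le E\exp\Big(2\rho^2\sum_{t<n}X_t\Big)\le\big(Ee^{4\rho^2X_1}\big)^{n/2}\le\exp(4n\rho^2EX_1).
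$$
Suppose that
$$
4n\rho^2EX_1\le\gamma^2\log(epJ).\tag{S.9}
$$
By concavity, the divergence is then at most $\{(epJ)^{\gamma^2}-1\}/(pJ)\le e\gamma^2$. Every test has total error at least $1-\sqrt e\,\gamma/2\ge1-\gamma$.

*Choice of parameters.* Let $c_0\in(0,1)$ be a small constant.

(a) Take $d=1$, $a_1=b_1=2$ and $\rho^2=\gamma^2\log(ep)/(4n)$. Then (S.9) holds and $\Theta\gtrsim\{\log(ep)/n\}^{1/2}$.

(b) Take $d=1$, $b_1=2$ and $\rho=1/2$. Let $a_1\ge2$ be the smallest integer with $N2^{-(2\kappa+1)a_1}\le c_0\omega$. Then $EX_1\le2c_0\omega$. Also $\log(epJ)\gtrsim\lambda$, with a constant free of $c_0$. So (S.9) holds for small $c_0$, and $\Theta\gtrsim(\omega/N)^\beta$.

(c) The fourth quantity exceeds the third only if $N\le(\log n)^{1+1/\kappa}$, so assume this. Take $\rho=1/2$, $a_s=d+s-1$ and $b_s=3d-a_s$. Let $d\ge2$ be the smallest integer with $N^2d\,2^{-3(2\kappa+1)d}\le c_0\omega$. Then $d\asymp\log n$, and $\log(epJ)\gtrsim\lambda$ with a constant free of $c_0$. Moreover,
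$$
\sup|\Gamma|=\Gamma(0,0)=d\,2^{-3\kappa d}\asymp(\log n)^{1-\beta}(\omega/N^2)^\beta.
$$
Thus $X_t\le N^2\sup\Gamma^2\le1$ for large $n$. Since $\int g_ag_{a'}\le2^{1-\kappa(a+a')-\max(a,a')}$,
$$
EX_1\le N^2\iint\Gamma^2\lesssim N^2\,2^{-3(2\kappa+1)d}\sum_{s,s'\in[d]}2^{-|s-s'|}\lesssim c_0\omega.
$$
Hence (S.9) holds for small $c_0$. $\square$

## D Proof of Theorem 3

### D.1 Proof of Theorem 3(i)

Let $g(u)=H(h^\kappa-u^\kappa)_+$. Take $N$ so large that $h<1$ and $g(0)<V$. By (4),
$$
N\int g^2=\frac{2\kappa^2NH^2h^{2\kappa+1}}{(\kappa+1)(2\kappa+1)}=(4\kappa+1)\sigma^2.
$$
Let the errors be $\mathcal N(0,\sigma^2)$, and let the $\xi_t$ be independent standard normal variables, independent of the sampling variables. With $V_0=\{V^2-g(0)^2\}^{1/2}$, set
$$
\varepsilon_{t,1}(u)=V_0W_t+\xi_tg(u),
$$
where $W_t$ is specified below. The other components are independent $\mathcal N(0,V^2)$ constant curves.

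Let $\mathbf v_t=\{g(u_{t,1,k})\}_{k\in[N]}$ and $\varrho_t=|\mathbf v_t|_2/\sigma$. Let $\mathbf n_t=\mathbf v_t/|\mathbf v_t|_2$, or a fixed unit vector if $\mathbf v_t=\mathbf0$. Write $\boldsymbol\varsigma_t$ for the errors of the first component, and put $\chi_t=\mathbf n_t^\top\boldsymbol\varsigma_t/\sigma$. Reflect $(\xi_t,\chi_t)$ in the line spanned by $(\varrho_t,1)$:
$$
\tilde\xi_t=\frac{(\varrho_t^2-1)\xi_t+2\varrho_t\chi_t}{1+\varrho_t^2},\qquad\tilde\chi_t=\frac{2\varrho_t\xi_t+(1-\varrho_t^2)\chi_t}{1+\varrho_t^2},\qquad\tilde{\boldsymbol\varsigma}_t=\boldsymbol\varsigma_t+\sigma(\tilde\chi_t-\chi_t)\mathbf n_t.
$$
Given the design, this is an orthogonal transformation of the standard normal vector $(\xi_t,\boldsymbol\varsigma_t/\sigma)$, so it preserves the joint law with the design. It also satisfies
$$
\tilde\xi_t\mathbf v_t+\tilde{\boldsymbol\varsigma}_t=\xi_t\mathbf v_t+\boldsymbol\varsigma_t,\qquad\tilde\chi_t=\mathbf n_t^\top\tilde{\boldsymbol\varsigma}_t/\sigma.\tag{S.10}
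$$

Let $W_{t+1}=\chi_t$ under $P_0$, and let $W_{t+1}=\tilde\chi_t$ under $P_1$. In both cases $W_t$ is a standard normal function of $(\xi_{t-1},S_{t-1})$. Hence each curve is Gaussian, the series is stationary and 1-dependent, and both laws lie in $\mathcal P^*$. Under $P_0$, all the $\xi_t$ and $\chi_t$ are independent, so the curves are i.i.d.

By (S.10), the data generated under $P_1$ from $(\xi_t,\boldsymbol\varsigma_t)_t$ equal the data generated under $P_0$ from $(\tilde\xi_t,\tilde{\boldsymbol\varsigma}_t)_t$. The two data distributions therefore coincide.

Finally, $\varrho_t^2$ has mean $4\kappa+1$ and variance at most $(4\kappa+1)g(0)^2/\sigma^2$, which tends to zero. So under $P_1$, as $N\to\infty$,
$$
\Sigma^{(1)}_{11}(0,1)=V_0\,g(0)\,E\frac{2\varrho_t}{1+\varrho_t^2}=\{1+o(1)\}\,r^*.\qquad\square
$$

### D.2 Proof of Theorem 3(ii)

Write $\epsilon=N^{-\beta}$, so that $h^\kappa\asymp(Nh)^{-1/2}\asymp r^*\asymp\epsilon$. The assumption on $N$ gives $\{\log(ep)/n\}^{1/2}=o(\epsilon)$, and it makes all families below polynomial. We suppress $(j,u)$ and use primes for $(j',v)$.

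Direct integration gives $\int\mathcal K_u^2=2(\kappa+1)/\{(2\kappa+1)h\}$ and $\int|x-u|^\kappa\mathcal K_u(x)\,dx=h^\kappa/(2\kappa+1)$. Define
$$
s_0^2=\frac{\sigma^2}N\int\mathcal K_u^2,\qquad s_1^2=s_0^2+\Big(\frac{Hh^\kappa}{2\kappa+1}\Big)^2.
$$
Substituting (4) yields
$$
Vs_0=\frac{2\kappa}{4\kappa+1}\,r^*,\qquad Vs_1=\frac{2\kappa+1}{4\kappa+1}\,r^*,\qquad V(s_0+s_1)=r^*.\tag{S.11}
$$

*Step 1: the earlier curve.* Let $\hat f_t$, $\nu_t$ and $\hat b_t$ be the averages over $k$ of $\mathcal K_u(u_{t,j,k})$ multiplied by $1$, $\varsigma_{t,j,k}$ and $\varepsilon_t(u_{t,j,k})-\varepsilon_t(u)$, respectively. Put $f_t^+=\max(\hat f_t,1/2)$, $\bar\varepsilon_t=\int\mathcal K_u\varepsilon_t$ and $b_t=\bar\varepsilon_t-\varepsilon_t(u)$. Then
$$
x_t-\varepsilon_t(u)=b_t+\nu_t+U_t,\qquad U_t=\varepsilon_t(u)\Big(\frac{\hat f_t}{f_t^+}-1\Big)+(\hat b_t-b_t)+(\hat b_t+\nu_t)\Big(\frac1{f_t^+}-1\Big).
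$$
The argument for (S.7), together with the oscillation bound in Section A, gives
$$
\|\hat f_t-1\|_q+\|\nu_t\|_q+\|b_t\|_q\lesssim q^2\epsilon,\qquad\|\hat b_t-b_t\|_q\lesssim q^2\epsilon^2.
$$
Also $|\hat f_t/f_t^+-1|\le4(\hat f_t-1)^2$ and $|1/f_t^+-1|\le2|\hat f_t-1|$. Hence $\|U_t\|_q\lesssim q^5\epsilon^2$.

We have $E\nu_t^2\le s_0^2$ and $Eb_t\nu_t=0$. Minkowski's inequality gives $\|b_t\|_2\le Hh^\kappa/(2\kappa+1)$. Therefore
$$
\|x_t-\bar\varepsilon_t\|_2\le s_0+o(\epsilon),\qquad\|x_t-\varepsilon_t(u)\|_2\le s_1+o(\epsilon).
$$

Let $\Phi_t$ be the square of either difference. It is a function of $(\boldsymbol\varepsilon_t,S_t)$ with $\|\Phi_t\|_q\lesssim q^{10}\epsilon^2$. By Condition A3, $\Phi_t-E(\Phi_t\mid\boldsymbol\varepsilon_t)$ is a martingale difference sequence. By Condition A1, $E(\Phi_t\mid\boldsymbol\varepsilon_t)$ is geometrically mixing. Lemma A1(i) and (S.1) give $\langle\Phi_t-E\Phi_t\rangle=o(\epsilon^2)$ w.h.p. Applying (S.1) also to $(E_{A'}\varepsilon'_{t+\ell})^2$, we obtain, w.h.p.,
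$$
\langle(x_t-\bar\varepsilon_t)^2\rangle^{1/2}\le s_0+o(\epsilon),\quad\langle\{x_t-\varepsilon_t(u)\}^2\rangle^{1/2}\le s_1+o(\epsilon),\quad\langle(E_{A'}\varepsilon'_{t+\ell})^2\rangle^{1/2}\le V+o(1).\tag{S.12}
$$

*Step 2: the later curve.* The variables $x_t(y'_{t+\ell}-E_{A'}\varepsilon'_{t+\ell})$ are martingale differences. Since $2^{A'}/N\asymp\epsilon^2\log N\to0$, (S.7) bounds their $L_q$ norms by $Cq^7\epsilon(\log N)^{1/2}$. By Lemma A1(i), w.h.p.,
$$
\langle x_ty'_{t+\ell}\rangle=\langle x_t\,E_{A'}\varepsilon'_{t+\ell}\rangle+o(\epsilon).
$$

*Step 3: size.* The term $\langle\bar\varepsilon_tE_{A'}\varepsilon'_{t+\ell}\rangle$ is a weighted average of $\langle\varepsilon_{t,j}(x)\varepsilon_{t+\ell,j'}(y)\rangle$ over $(x,y)$. Under $H_0$, it is uniformly $o_{\rm p}(\epsilon)$ by Lemma A2(ii). The Cauchy–Schwarz inequality and (S.12) give $T^*\le Vs_0+o_{\rm p}(\epsilon)$. By (S.11), the critical value is $Vs_0+\delta r^*/2$, so the size tends to zero.

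*Step 4: power.* Let $(\ell,j,j',u_0,v)$ attain $\Theta(P)$, and let $u$ be a grid point within $1/N$ of $u_0$. Then
$$
|E\{\varepsilon_t(u)E_{A'}\varepsilon'_{t+\ell}\}|\ge\Theta(P)-C(N^{-\kappa}+2^{-\kappa A'})=\Theta(P)-o(\epsilon).
$$
Lemma A2(ii), the Cauchy–Schwarz inequality and (S.12) give $T^*\ge\Theta(P)-Vs_1-o_{\rm p}(\epsilon)$. If $\Theta(P)\ge(1+\delta)r^*$, then (S.11) shows that $T^*\ge Vs_0+\delta r^*-o_{\rm p}(\epsilon)$. This exceeds the critical value with probability tending to one, uniformly over $\mathcal P^*$. $\square$
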